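# Optimal closed-form bounds for probabilistic vertex covering with greedy pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

In probabilistic vertex covering, a cover $C$ is chosen before it is known which vertices are present. Strategy M3 of Murat and Paschos then prunes $C$ greedily, in order of increasing degree. Its expected output size is called its functional. We determine how closely formulas can bound this functional when $C$ is minimal, all vertices have the same probability $p$, and degrees are at most $\Delta$. Formulas may have any length, but use a fixed number $k\ge2$ of vertex indices and have no access to the vertex numbering. As $p\Delta\to\infty$, the best ratio that can be guaranteed between an upper and a lower bound is asymptotic to
$$\sup_{t>0}\frac{1-e^{-t}}{p+2\sqrt{t/(p\Delta)}}.$$
Thus the known ratio $1/p$ is optimal for fixed $p$, while the worst case over $p$ drops from $\Delta$ to $(0.2288\ldots+o(1))\Delta^{1/3}$. For $\Delta^{\delta-1}\le p\le1-\delta$, improving our ratio by a small constant factor in deterministic polynomial time is equivalent to derandomizing promise-BPP. Finally, for every fixed rational $p\in(0,1)$, evaluating the functional is #P-hard, and the decision version of minimizing it over all covers is $\mathrm{NP}^{\mathrm{PP}}$-complete.

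**Keywords:** a priori optimization, vertex covering, lower bounds, derandomization, computational complexity

## 1 Introduction

Let $G=(V,E)$ be a graph, and let $I\subseteq V$ contain each vertex independently with probability $p\in(0,1)$. In the *probabilistic vertex-covering problem* [14], a vertex cover $C$ of $G$, the *a priori solution*, is fixed in advance. A *modification strategy* then turns it into a cover of $G[I]$. The expected size of the result is the *functional*, and the objective is to choose $C$ minimizing it. The model belongs to the a priori optimization framework of [3].

Murat and Paschos [14] study three strategies. The first two have explicit functionals and lead to weighted vertex covering. The third, M3, deletes redundant vertices in order of increasing degree. We write $\mathcal E(G,C)$ for its functional, denoted $E(G_C^{\mathrm{M3}})$ in [14]. With $q=1-p$, and $\Gamma(v)$ the set of neighbors of $v$, Theorem 3 of [14] gives
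$$L:=\sum_{v\in C}p\left(1-q^{|\Gamma(v)\setminus C|}\right)\ \le\ \mathcal E(G,C)\ \le\ U:=\sum_{v\in C}p\left(1-q^{|\Gamma(v)|}\right).\tag{1}$$
For minimal $C$ we have $p^2|C|\le L$ and $U\le p|C|$, so $U\le L/p$. On $K_{\Delta+1}$, the ratio $U/L$ tends to $\Delta$ as $p\to0$.

On the evidence of one family of graphs, Murat and Paschos consider a substantial improvement of (1) unlikely. They leave open (a) the characterization of the functional and (b) the complexity of finding an optimal a priori solution. We know of no later progress on these points. Conditions for a functional to be polynomially computable are given in [15]. Recent work on stochastic vertex cover [4, 6] concerns the approximation of an optimal cover when edges are random, rather than the value of a given strategy.

We determine how far (1) can be improved. Let $\Delta$ be a given upper bound on the degrees, and set
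$$P=p\Delta,\qquad R=R(p,\Delta)=\sup_{t>0}\frac{1-e^{-t}}{p+2\sqrt{t/P}}.\tag{2}$$

- For minimal covers and $P\to\infty$, there are explicit bounds with ratio $(1+o(1))R$ (Theorem 1).
- No formulas with at most $P^{1/60}$ vertex indices, in the sense of Section 2.2, do asymptotically better, even for minimum covers (Theorem 2). This lower bound is unconditional.
- For $\Delta^{\delta-1}\le p\le1-\delta$ and $0<\varepsilon<\delta$, deterministic polynomial-time algorithms achieve ratio $(1-\varepsilon)R$ if and only if promise-BPP equals promise-P (Theorem 3).
- For fixed rational $p$, evaluating the functional is #P-hard, and the decision version of (b), over all covers, is $\mathrm{NP}^{\mathrm{PP}}$-complete (Theorem 4).

Several ideas come from earlier work. The scan made by M3 is the list heuristic of Delbot and Laforest [8]. The edge weights in Theorem 1 adapt the analysis of degree-sorted lists by Avis and Imamura [1]. That greedy independent sets can evaluate circuits is due to Cook [7]. The indistinguishable instances use the parity construction of Cai, Fürer and Immerman [5], and Eickmeyer and Grohe [9] observed that random choices reveal its hidden parity. Here the computation must also survive vertex deletions, respect the degree order, and cost little enough to match the upper bound asymptotically.

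Throughout, $n=|V|$, $\tau=|C|$ and $D_v=p|\Gamma(v)|$. Unless stated otherwise, asymptotic notation refers to $P\to\infty$ and is uniform in all other parameters. We use Chernoff's inequality in the following form: if $Y$ is binomial with mean at most $\mu$, and $0<\lambda\le\mu$, then $\Pr[|Y-\mathbb EY|\ge\lambda]\le2e^{-\lambda^2/(3\mu)}$.

## 2 The strategy M3, formulas, and preliminary results

### 2.1 Specification of M3

We describe M3 through the independent set $S$ complementary to its output $X$.

```
BEGIN (*M3*)
  S ← I \ C;
  FOR v ∈ C ∩ I, by nondecreasing degree, DO
    IF v has no neighbor in S THEN S ← S ∪ {v} FI
  OD
  OUTPUT X ← I \ S;
END.
```

The output is a minimal cover of $G[I]$. All our results hold whether the sorting uses degrees in $G[I]$ or degrees in $G$. Theorems 1 and 2 hold for every tie-breaking rule. In Theorems 3 and 4, ties are broken by vertex number.

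### 2.2 Specification of formulas

A *formula with $k$ indices* uses variables $x_1,\dots,x_k$ ranging over $V$ and is built by the following rules.

1. The indicators of $x_i=x_j$, of $x_ix_j\in E$ and of $x_i\in C$ are formulas.
2. Any real function of finitely many formulas is a formula.
3. Any real function of the multiset of values taken by a formula, as one index ranges over $V$, is a formula. That index is then no longer free.

Indices may be reused, and the whole formula may depend on $n$, $p$ and $\Delta$. There is no restriction on length or on the functions used. A formula without free indices assigns a number to $(G,C)$.

Rule 3 includes sums, products and maxima, so $L$ and $U$ have two indices. Two indices also suffice for recursions of any depth in which each vertex aggregates the values of its neighbors. Three suffice for counting walks, and hence for any function of the adjacency spectrum.

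### 2.3 Preliminary results

The following properties of $R$ are proved in the appendix:
$$R=\frac{1-o(1)}p\ \text{ if }p\ge P^{-0.45},\qquad R\ge \frac{P^{0.45}}5\ \text{ if }p<P^{-0.45},\tag{3}$$
$$\max_{1\le t\le\ln P}\frac{1-e^{-t}}{p+2\sqrt{t/P}}=(1-o(1))R,\tag{4}$$
$$\max_pR(p,\Delta)=\kappa\Delta^{1/3}\ \text{ for }\Delta\ge2,\qquad \kappa=\max_{t>0}\frac{1-e^{-t}}{3t^{1/3}}=0.2288\ldots\tag{5}$$

**Proposition 1.** *Let $\Lambda=\sum_{uv\in E}p^2/(1+D_u+D_v)$. For every cover $C$,*
$$\frac{p^2|E|}{1+2P}\le\Lambda\le\mathcal E(G,C)\le p^2|E|.$$

**Proof.** The first inequality follows from $D_v\le P$. The last holds because a minimal cover has no more vertices than the graph has edges.

For the middle one, give each present edge $uv$ the weight $1/(|\Gamma(u)\cap I|+|\Gamma(v)\cap I|-1)$. The weights at a vertex sum to at most 1, so their total is at most $|X|$. Given $u,v\in I$, the denominator has mean at most $1+D_u+D_v$. Jensen's inequality completes the proof. ∎

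**Proposition 2.** *Let $r\ge2$, and let $d_1<\dots<d_r$ be nonnegative integers whose consecutive differences are at least $K>0$. Suppose that the vertices of $Y_i\subseteq V$ have degree exactly $d_i$ for $i<r$, and at least $d_r$ for $i=r$. Outside an event of probability at most $2pn\exp(-pK^2/(12d_r))$, which does not depend on $C$, M3 scans these sets in the order $Y_1,\dots,Y_r$.*

**Proof.** Select $d_i$ neighbors of each $v\in Y_i$. The probability that $v$ is present and the number of its present selected neighbors differs from $pd_i$ by at least $pK/2$ is at most $2p\exp(-pK^2/(12d_r))$. If this happens for no vertex, the degrees are strictly ordered as required, both in $G[I]$ and in $G$. ∎

## 3 New bounds for $\mathcal E(G,C)$

**Theorem 1.** *For every $\varepsilon>0$ there is $P_0$ such that, whenever $p\Delta\ge P_0$, explicit formulas $b,B$ with two indices satisfy*
$$b\le\mathcal E(G,C)\le B\le(1+\varepsilon)R\,b$$
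*for every graph with degrees at most $\Delta$ and every minimal cover $C$.*

**Proof.** If $p\ge P^{-0.45}$, take $b=L$ and $B=U$ and use (3). Assume now that $p<P^{-0.45}$. Set $\eta=P^{-0.1}$ and
$$D_v^*=\max\{D_v,P^{0.4}\},\qquad \Gamma^*(v)=\{u\in\Gamma(v):D_u^*\le(1+\eta)D_v^*\},\qquad t_v=p|\Gamma^*(v)|,$$
$$C_0=\{v\in C:P^{0.4}\le D_v\le P^{0.6},\ t_v\le P^{0.2}\},\qquad W=\sum_{v\in C_0}p\left(\frac{t_v}{D_v}+\frac{D_v}P\right).$$
The bounds are
$$b=\max\left\{L,\ \Lambda,\ (1-\sqrt\eta)(p^2\tau+W)\right\},\qquad B=L+\Lambda+\sum_{v\in C}p\left(1-q^{|\Gamma^*(v)|}\right).$$

Call $v$ *typical* if $\bigl||\Gamma(v)\cap I|-D_v\bigr|\le\eta D_v^*/3$ and, when $v\in C_0$, also $|\Gamma^*(v)\cap I|\le2P^{0.2}$. Conditioning on the presence of an edge changes these counts by at most 1 at each endpoint. By Chernoff's inequality, a present edge therefore has an atypical endpoint with conditional probability at most $e^{-\Omega(P^{0.2})}\le1/(6P)$.

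*The upper bound.* A vertex $v\in X$ has either a present neighbor outside $C$, or a neighbor $u$ scanned before it. Vertices of the first kind have expected number $L$.

In the second case, suppose that $u$ and $v$ are typical. Then $u\in\Gamma^*(v)$. Indeed, otherwise $D_u=D_u^*>(1+\eta)D_v^*$, and
$$|\Gamma(u)\cap I|>(1-\eta/3)(1+\eta)D_v^*\ge(1+\eta/3)D_v^*\ge|\Gamma(v)\cap I|,$$
so $u$ would be scanned after $v$. Such vertices $v$ are accounted for by the sum in $B$.

Every remaining vertex of $X$ lies on a present edge with an atypical endpoint. Their expected number is at most $2p^2|E|/(6P)\le\Lambda$. Hence $\mathcal E(G,C)\le B$.

*The lower bound.* Only the third term of $b$ needs proof. Since $C$ is minimal, we can fix a neighbor $j(v)\notin C$ of every $v\in C$. Call $v\in C$ *forced* if $v$ and $j(v)$ are present. Forced vertices belong to $X$, and their expected number is $p^2\tau$.

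For $v\in C_0$ and $u\in\Gamma(v)$, introduce an arc $(v,u)$ of weight
$$\frac1P+\frac{1_{\{u\in\Gamma^*(v)\}}}{D_v}.$$
The total weight is $W/p^2$. Retain an arc if both its endpoints are present, typical and unforced. If $u\ne j(v)$, this has probability at least $p^2(1-2p-1/(6P))$; note that $v\ne j(u)$, since $v\in C$. Each arc $(v,j(v))$ has weight at most $2P^{-0.4}$. The expected retained weight is therefore at least
$$(1-O(\eta))W-O(\eta)p^2\tau.$$

Every arc $(v,u)$ has weight at most $(1+O(\eta))/D_u^*$. If $u\notin\Gamma^*(v)$, this follows from $D_u^*\le P$. Otherwise its weight is
$$\frac{1+D_v/P}{D_v}\le\frac{(1+P^{-0.4})(1+\eta)}{D_u^*}.$$
So the retained arcs entering a typical vertex weigh at most $1+O(\eta)$ in total. Those leaving it weigh at most $2P^{0.6}/P+2P^{0.2}/P^{0.4}=O(\eta)$.

Every retained arc has an endpoint that is an unforced vertex of $X$. The number of such vertices is thus at least $1-O(\eta)$ times the retained weight. Adding the forced vertices gives $\mathcal E(G,C)\ge(1-O(\eta))(p^2\tau+W)$, which suffices for large $P$.

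*The ratio.* A vertex $v\in C\setminus C_0$ has $D_v>P^{0.6}$, or $D_v<P^{0.4}$, or else $t_v>P^{0.2}$ and $D_v^*\le P^{0.6}$. In each case,
$$1-q^{|\Gamma^*(v)|}\le\min\{1,t_v\}\le P^{0.4}\left(\frac{t_v}{D_v^*}+\frac{D_v}P\right).$$
For $u\in\Gamma^*(v)$ we have $1+D_u+D_v\le4D_v^*$, so $\sum_vpt_v/D_v^*\le8\Lambda$. Also $\sum_vpD_v/P=2p^2|E|/P\le6\Lambda$. These vertices therefore contribute at most $14P^{0.4}\Lambda$ to the sum in $B$.

For $v\in C_0$, we use successively $\ln q\ge-p/q$, concavity, definition (2), and the arithmetic-geometric mean inequality:
$$1-q^{|\Gamma^*(v)|}\le1-e^{-t_v/q}\le\frac{1-e^{-t_v}}q\le\frac Rq\left(p+2\sqrt{\frac{t_v}P}\right)\le\frac Rq\left(p+\frac{t_v}{D_v}+\frac{D_v}P\right).$$
These vertices contribute at most $(R/q)(p^2\tau+W)$. Altogether,
$$B\le\left(2+14P^{0.4}+\frac R{q(1-\sqrt\eta)}\right)b=(1+o(1))R\,b,$$
by (3) and $q=1-o(1)$. ∎

## 4 On the optimality of the bounds

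### 4.1 Building an instance from a circuit

A *NOR circuit* is an acyclic digraph whose nodes are inputs, which have no predecessors, and gates. A gate has value 1 exactly when all its predecessors have value 0. We say that the circuit *accepts* when a distinguished gate $o$ has value 0. Every Boolean circuit can be put in this form with a constant-factor increase in size. The *level* $\ell(i)$ of a node is the number of nodes on a longest path ending at it.

Suppose that $P$ is large, $q\ge P^{-1/4}$ and $1\le t\le\ln P$. Let $F$ be a NOR circuit with $m$ nodes, where $2\le m\le P^{1/25}$. Set
$$a=\left\lceil\frac1{pq}\right\rceil,\quad g=\left\lceil\frac t{pq}\right\rceil,\quad s=\left\lfloor\sqrt{\Delta/g}\right\rfloor-2,\quad h=sg,\quad K=\lceil s^{3/4}\rceil g.$$
Since $1/p\le g\le2t/(pq)$, we have $P^{1/3}\le s\le P^{1/2}$. Hence $mK=o(h)$.

The *core* $C$ of the graph $G(F)$ consists of the following disjoint independent sets:

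- a set $Q_i$ for each node $i$, of size $a$ for an input and $K$ for a gate;
- sets $Z_1,\dots,Z_s$ of size $g$, with union $Z$;
- sets $A_1,\dots,A_s$ of size $h$, with union $A$;
- an ordered set $H$ of size $h+(2m+2)K$.

Join $Q_i$ completely to $Q_{i'}$ for each wire $ii'$. Also join completely $Q_o$ to $Z$, each $Z_j$ to $A_j$, and $A$ to $H$. Attach a new pendant vertex to every core vertex.

At this stage, vertices in $Z$ and in the sets $Q_i$ have degree at most $h+mK$. Join them to initial segments of $H$, so that the degree becomes exactly $h+(m+\ell(i))K$ on $Q_i$ and exactly $h+(2m+1)K$ on $Z$. This completes $G(F)$.

The pendant edges form a matching, so $C$ is a minimum cover. We have $|A|=sh$ and $|C\setminus A|=(2+o(1))h$. Every degree is therefore at most $|C|\le g(s+2)^2\le\Delta$, and $n\le2\Delta$.

Put $N=p|A|$, which does not depend on $F$, and $\pi=1-(1-pq)^a$. Since $pq\le1/4$, we have $(3/4)^5\le1-\pi\le e^{-1}$, so $\pi\in[1/2,4/5]$.

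**Proposition 3.** *Let $\beta$ be the acceptance probability of $F$ when its inputs are independently equal to 1 with probability $\pi$.*

1. *If $\beta\ge1-1/P$, then $\mathcal E(G(F),C)\ge(1-o(1))N(1-e^{-t})$.*
2. *If $\beta\le1/P$, then $\mathcal E(G(F),C)\le(1+o(1))N\bigl(p+2\sqrt{t/P}\bigr)$.*

**Proof.** Call a core vertex *free* if it is present and its pendant neighbor is absent. Core vertices are free independently with probability $pq$, and only free ones can enter $S$. Give input $i$ the value 1 when $Q_i$ contains a free vertex. The inputs then have the required distribution.

Call $I$ *good* if every gate set $Q_i$ contains a free vertex, and M3 scans first the sets $Q_i$ by level, then $Z$, then $A$, then $H$. Degrees equal $|H|+g+1$ on $A$ and are at least $|A|\ge3h$ on $H$. Apply Proposition 2 with $d_r=3h$, and put $z=pg\ge1$. The probability that $I$ is not good is at most
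$$4z(s+2)^2e^{-z\sqrt s/36}+me^{-s^{3/4}}\le s^{-4}.$$

Suppose that $I$ is good. When a free vertex of $Q_i$ is scanned, its only possible neighbors in $S$ lie in the sets of the predecessors of $i$. By induction on the level, $Q_i$ meets $S$ exactly when node $i$ has value 1. Thus the free vertices of $Z$ enter $S$ exactly when $F$ accepts. A present vertex of $A_j$ consequently remains in $X$ exactly when

- its pendant neighbor is present, or
- $F$ accepts and $Z_j$ contains a free vertex.

For arbitrary $I$, let $Y$ count the present vertices of $A$ satisfying this condition. By independence,
$$\mathbb EY=N(p+q\beta\gamma),\qquad\gamma=1-(1-pq)^g\ge1-e^{-t}.$$
The variables $Y$ and $|X\cap A|$ agree on good sets and always differ by at most $|A\cap I|$. Since $\mathbb E|A\cap I|^2\le2N^2$, the Cauchy–Schwarz inequality bounds the difference of their means by $2N/s^2$. Moreover, $\mathbb E|X\setminus A|\le p|C\setminus A|=(2+o(1))N/s$. So
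$$p+q\beta\gamma-\frac2{s^2}\le\frac{\mathcal E(G(F),C)}N\le p+q\beta\gamma+\frac{2+o(1)}s.$$

The first assertion follows from $p+q\beta\gamma\ge\beta\gamma$. For the second, we have $\beta\le s^{-2}$ and $1/s=(1+o(1))\sqrt{g/\Delta}$. Finally $g\le t/(pq)+1\le(t/p)(1+p/q)^2$, so
$$\sqrt{g/\Delta}\le\sqrt{t/P}+p\,\frac{\sqrt{t/P}}q=\sqrt{t/P}+o(p).\qquad∎$$

### 4.2 Two instances that formulas cannot distinguish

**Theorem 2.** *For every $\varepsilon>0$ there is $P_0$ with the following property. Whenever $p\Delta\ge P_0$, there are graphs $G,G'$ on the same vertex set, with degrees at most $\Delta$ and a common minimum cover $C$, such that:*

1. *every formula with at most $(p\Delta)^{1/60}$ indices, none of them free, has the same value on $(G,C)$ and $(G',C)$;*
2. *$\mathcal E(G,C)\ge(1-\varepsilon)R\,\mathcal E(G',C)>0$.*

*In particular, if such formulas $b,B$ satisfy $b\le\mathcal E\le B$ on both instances, then $B\ge(1-\varepsilon)R\,b$ on both.*

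**Proof.** If $q<P^{-1/4}$, then $R\le1/p=1+o(1)$, and we take both graphs to be a single edge. Otherwise choose $t$ attaining the maximum in (4), and let $k=\lfloor P^{1/60}\rfloor$.

*The circuits.* Consider the $(k+1)\times(k+1)$ grid, whose vertices we call *sites*. To each assignment $\sigma$ of bits to the sites we associate a circuit $F_\sigma$. Sums of bits are taken modulo 2.

Each grid edge $e$ receives $r=\lceil10\ln P\rceil$ pairs of inputs, to which we apply von Neumann's procedure [16]. A subcircuit of size $O(r)$ computes a bit $y_{e,0}$, equal to 1 exactly when some pair is unequal and the first unequal pair is $(0,1)$. A second copy of the subcircuit, reading every pair in reverse, computes $y_{e,1}$.

For each site $w$ and each assignment $\alpha$ of bits to its incident edges, add the gate
$$u_{w,\alpha}=\mathrm{NOR}(y_{e,1-\alpha_e}:e\ni w).$$
For each site, add also
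$$z_w=\mathrm{NOR}\Bigl(u_{w,\alpha}:\sum_{e\ni w}\alpha_e=\sigma_w\Bigr).$$
A final subcircuit, independent of $\sigma$, accepts exactly when $\sum_wz_w=0$. The total size is $O(k^2r)\le P^{1/25}$.

Each input pair is unequal with probability $2\pi(1-\pi)\ge1/4$. Thus, except with probability $2k(k+1)(3/4)^r\le1/P$, every edge $e$ has a unique bit $\xi_e$ with $y_{e,\xi_e}=1$. In that case $u_{w,\alpha}=1$ exactly when $\alpha$ agrees with $\xi$. Hence $z_w=\sigma_w+\sum_{e\ni w}\xi_e$, and $\sum_wz_w=\sum_w\sigma_w$.

Let $G$ be $G(F_\sigma)$ for $\sigma=0$. Let $G_w$ be $G(F_\sigma)$ when $\sigma$ is 1 at site $w$ only. By Proposition 3 and (4), assertion 2 holds with $G'=G_w$ for any $w$.

*The symmetries.* Assign a site to every vertex of these graphs, as follows. Vertices representing the inputs and subcircuits of a grid edge are placed at a fixed endpoint of that edge. Vertices representing $u_{w,\alpha}$ are placed at $w$. All other core vertices are placed at a fixed corner, and pendant vertices are placed with their neighbors. We need two facts.

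**(i)** *Every edge on which $G$ and $G_w$ differ has an endpoint placed at $w$.*

All the gates $u_{w,\alpha}$ at $w$ have the same level, and exactly half of them feed $z_w$. Changing $\sigma_w$ therefore changes no level. It changes only the wires from these gates to $z_w$ and the segments of $H$ joined to their sets.

**(ii)** *For every grid path from $w$ to $w'$, there is an isomorphism $G_w\to G_{w'}$ that preserves $C$ and all placements, and fixes every vertex placed off the path.*

For a grid edge $e$, exchange the two inputs in each of its pairs and exchange its two subcircuits. At both endpoints of $e$, permute the gates $u$ by flipping $\alpha_e$. This is an isomorphism from $F_\sigma$ to the circuit in which $\sigma$ is flipped at both endpoints. It induces an isomorphism of the graphs fixing $Z$, $A$ and $H$ pointwise. Composing these maps along the path proves (ii).

*The induction.* We prove the following for every formula $f$ with $k$ indices:

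> If $\bar v$ assigns vertices to the free indices of $f$, and no vertex of $\bar v$ is placed in the row of $w$, then $f(\bar v)$ has the same value in $G$ and $G_w$.

For rule 1 this follows from (i), and for rule 2 it is immediate. For rule 3, suppose that $f(\bar v)$ aggregates the values $f'(x,\bar v)$ over $x\in V$. Then $\bar v$ has at most $k-1$ entries.

Fix a site $\lambda$. Choose a column in which no vertex of $\bar v$ is placed. Choose also a row that avoids $\lambda$ and in which no vertex of $\bar v$ is placed. Let $w'$ be their intersection. The path from $w$ along its own row, and then along the chosen column to $w'$, avoids all the sites of $\bar v$.

By (ii), the multiset of values $f'(x,\bar v)$, with $x$ placed at $\lambda$, is the same in $G_w$ and $G_{w'}$. By the induction hypothesis, it is the same in $G_{w'}$ and $G$. Taking the union over all $\lambda$ completes the induction. A formula without free indices gives assertion 1. ∎

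**Corollary 1.** *Fix $k\ge2$, and consider bounds with $k$ indices for minimal covers and identical probabilities.*

1. *For each fixed $p$ and unrestricted degrees, the best guaranteed ratio is exactly $1/p$. It is attained by (1).*
2. *For degrees at most $\Delta$, the best ratio guaranteed for all $p$ is $(\kappa+o(1))\Delta^{1/3}$ as $\Delta\to\infty$.*

**Proof.** The lower bounds follow from Theorem 2, using (3) and (5) respectively. The maximum in (5) occurs at $p=\Theta(\Delta^{-1/3})$, where $P\to\infty$. For the upper bound in assertion 2, use Theorem 1 when $P\ge P_0$ and Proposition 1 otherwise. ∎

## 5 The complexity of improving the bounds

An algorithm can use the vertex numbering, so Theorem 2 does not apply to all algorithms. Nevertheless, the same threshold appears. Write prP and prBPP for the promise versions of P and BPP.

**Theorem 3.** *Fix $0<\varepsilon<\delta<1/2$. Let $p=p(\Delta)$ be rational and computable in time polynomial in $\Delta$, with $\Delta^{\delta-1}\le p\le1-\delta$ for all large $\Delta$. The following are equivalent.*

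1. *A deterministic algorithm, polynomial in $n+\Delta$, computes numbers satisfying $b\le\mathcal E(G,C)\le B\le(1-\varepsilon)R\,b$ for all large $\Delta$, all graphs with degrees at most $\Delta$, and all minimal covers $C$.*
2. *$\mathrm{prBPP}=\mathrm{prP}$.*

**Proof.** Assume 1, and take an input of length $\nu$ satisfying the promise of a problem in prBPP. Amplify the success probability, and replace each fair bit by von Neumann's procedure on polynomially many pairs. This gives a NOR circuit $F$ with $\nu\le m\le\nu^{O(1)}$ nodes and error at most $2^{-\nu}$ for every input bias in $[1/2,4/5]$.

Take $\Delta=m^{\lceil25/\delta\rceil}$. For large $\nu$ we have $m^{25}\le P\le2^\nu$ and $q\ge P^{-1/4}$. A numerical search over the multiples of $1/\Delta$ finds $t\in[1,\ln P]$ attaining (4) up to a factor $1-o(1)$.

Construct $G(F)$, run the algorithm, and put $M=N(p+2\sqrt{t/P})$. By Proposition 3, a negative input gives $b\le(1+o(1))M$. A positive input gives
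$$b\ge\frac{\mathcal E(G(F),C)}{(1-\varepsilon)R}\ge\frac{1-o(1)}{1-\varepsilon}M.$$
The two cases can be distinguished in polynomial time, which proves 2.

Conversely, assume 2. Taking $t=\ln P$ in (2) gives $R\ge(1-o(1))/(1-\delta)$. Hence $(1-\varepsilon)R\ge1+c$ for some rational constant $c\in(0,1)$ and all large $\Delta$. We may assume that $G$ has an edge, so that $\mathcal E(G,C)\ge p^2\ge\Delta^{-2}$.

Let $\zeta=c/(4\Delta^2)$. Since $0\le|X|\le n$, polynomially many samples distinguish $\mathcal E\le\theta$ from $\mathcal E\ge\theta+\zeta$ with bounded error. By 2, this promise problem has a deterministic polynomial-time algorithm. Running it for $\theta=0,\zeta,2\zeta,\dots$ locates $\mathcal E$ in an interval of length $2\zeta$. The endpoints of that interval have ratio at most $1+c$. ∎

The equality $\mathrm{prBPP}=\mathrm{prP}$ is widely conjectured, so Theorem 3 is a barrier to proving an improvement, not evidence that none exists. The equality implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [11].

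## 6 The complexity of the functional and of its minimization

We now turn to questions (a) and (b). As in the definition of the problem in [14], minimization is over all vertex covers.

**Theorem 4.** *Fix a rational $p\in(0,1)$.*

1. *Given $G$ and a rational $\theta$, deciding whether some vertex cover $C$ has $\mathcal E(G,C)\le\theta$ is $\mathrm{NP}^{\mathrm{PP}}$-complete.*
2. *Computing $\mathcal E(G,C)$ is #P-hard, even when $C$ is a minimum cover.*

**Proof.** If $d$ is the denominator of $p$, then $d^n\mathcal E(G,C)$ is a #P function. Guessing $C$ places the first problem in $\mathrm{NP}^{\#\mathrm P}=\mathrm{NP}^{\mathrm{PP}}$.

For hardness we use E-MAJSAT, which is $\mathrm{NP}^{\mathrm{PP}}$-complete [12]. Given a Boolean formula $\varphi(v,u)$, it asks whether some $v$ makes $\varphi$ true for more than half of the assignments $u$. By adding dummy variables, assume that $v,u\in\{0,1\}^l$.

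*The circuit.* Call a word of length $2l$ *valid* if it has the form $(u,\bar u)$, where $\bar u$ is the bitwise complement of $u$. Write $|x|$ for the number of ones in $x$. For $y,x\in\{0,1\}^{2l}$, define
$$F(y,x)=\begin{cases}1&\text{if }|x|>l,\\ \varphi(v,u)&\text{if }x=(u,\bar u)\text{ and }y=(v,\bar v),\\ u_1&\text{if }x=(u,\bar u)\text{ and }y\text{ is invalid},\\0&\text{otherwise.}\end{cases}$$
For fixed $y$ this is a slice function [2], so it is nondecreasing in $x$.

Let $f(y)$ be its mean when the bits of $x$ are independently 1 with probability $p$. For invalid $y$, it equals the polynomially computable number $f_0=\Pr[|x|>l]+2^{l-1}(pq)^l$. For valid $y$,
$$f(v,\bar v)=f_0+(pq)^l\left(|\{u:\varphi(v,u)=1\}|-2^{l-1}\right).\tag{6}$$
Take a polynomial-size circuit for $F$, with $m$ nodes and fan-in at most two, whose output is a gate.

*The graph.* We use a conflict graph in the manner of [10]. A *configuration* of an input assigns it a value. A configuration of a gate assigns values to the gate and its predecessors, in accordance with the gate's function. One further *bonus* configuration assigns 1 to the output.

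Let $c$ be the number of configurations. Represent each by a clique of size $K$, except that "$x_j=1$" is represented by a single vertex $r_j$. Join two cliques completely when their configurations disagree on some node.

Number the configurations with those of the inputs first, putting "$y_j=0$" before "$y_j=1$" and "$x_j=1$" before "$x_j=0$". Continue with the gates in topological order, and end with the bonus. Add an ordered clique $H$ of size $4cK$. Join the $i$-th configuration clique to an initial segment of $H$, so that its vertices have degree $(c+i)K$. Only the first half of $H$ is used, and $n\le5cK$.

Call $I$ *good* if the following hold: the degrees put the cliques in the stated order with $H$ last, every configuration clique of size $K$ meets $I$, and the second half of $H$ meets $I$. By Proposition 2, with $d_r=3cK$, the probability of failure is at most
$$2ne^{-pK/(36c)}+(c+1)q^K.$$
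Put $\zeta=p^l(pq)^l$. A polynomially large $K$ makes this probability at most $\zeta/(4n)$.

*An inequality for all covers.* Fix any cover $C$. Let $x_j(I)$ indicate the presence of $r_j$. Let $y_j(I)=1$ exactly when the clique "$y_j=0$" has an outside neighbor in $I\setminus C$. No vertex $r_i$ is such a neighbor, so $x(I)$ and $y(I)$ are independent. We claim that, for good $I$,
$$|S|\le m+1+F(y(I),x(I)).\tag{7}$$

The graph is covered by $m+2$ cliques: one for each circuit node, the bonus, and $H$. So only the case $|S|=m+2$ needs attention. In that case $S$ selects mutually consistent configurations for all nodes, together with the bonus. They describe a computation with $F(y',x')=1$ for some $y',x'$.

We have $x'\le x(I)$, since only present vertices enter $S$. If $y_j(I)=1$, the clique "$y_j=0$" cannot meet $S$. If $y_j(I)=0$, all its present outside neighbors lie in $C$ and come later in the scan, so it does meet $S$. Thus $y'=y(I)$, and monotonicity proves (7).

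*The two cases.* For a negative instance, (6) gives $f\le f_0$ everywhere. Hence every cover satisfies
$$\mathbb E|S|\le m+1+f_0+\zeta/4.$$

For a positive instance, take a witness $v$. Let $V\setminus C$ consist of one vertex from the clique "$y_j=1$" for each of the $l$ positions at which $(v,\bar v)$ is 1. This set is independent. With probability $p^l$ all these vertices are present, and $y(I)=(v,\bar v)$. Otherwise $y(I)$ is invalid.

For good $I$, the scan first selects the input configurations given by $y(I)$ and $x(I)$. At each gate it selects the unique configuration consistent with the earlier ones. It selects the bonus exactly when $F=1$, and finally one vertex of $H$. Equality therefore holds in (7), and (6) gives
$$\mathbb E|S|\ge m+1+f_0+3\zeta/4.$$
Since $\mathcal E(G,C)=pn-\mathbb E|S|$, the threshold $\theta=pn-(m+1+f_0+\zeta/2)$ proves assertion 1.

*Evaluation.* Given a formula $\varphi(u)$, use the same construction without the inputs $y$, setting $F(u,\bar u)=\varphi(u)$. Attach a pendant vertex to every vertex, and let $C$ be the set of old vertices. This is a minimum cover. All degrees in $C$ increase by 1, so Proposition 2 still applies.

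Free vertices, which have probability $p'=pq$, now play the role of present vertices in the scan. The preceding argument gives
$$p|C|-\mathcal E(G,C)=\mathbb E|S\cap C|=m+1+\Pr[\mathrm{Bin}(2l,p')>l]+\bigl(p'(1-p')\bigr)^l\bigl(\#\varphi+\rho\bigr),$$
where $\#\varphi$ is the number of satisfying assignments, and $|\rho|<1/3$ for a polynomially large $K$. Rounding recovers $\#\varphi$, whose computation is #P-complete [13]. ∎

## 7 Conclusions

For minimal covers and identical probabilities, the expectation expressed in [14] holds in a precise sense when $p$ is fixed: no formulas with boundedly many indices improve the worst-case ratio $1/p$. When $p$ may vary, the worst-case ratio falls from $\Delta$ to $(\kappa+o(1))\Delta^{1/3}$, and such formulas can lower it no further. Theorem 4 rules out a polynomially computable exact expression for the functional unless $\mathrm P=\mathrm P^{\#\mathrm P}$, and classifies its minimization.

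Our constructions do not settle the restriction to bipartite graphs, where the first two strategies of [14] give polynomial problems. We also leave open whether minimization remains $\mathrm{NP}^{\mathrm{PP}}$-complete when the a priori cover is required to be minimal.

## References

[1] D. Avis and T. Imamura. A list heuristic for vertex cover. *Oper. Res. Lett.*, 35:201–204, 2007.

[2] S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[3] D. J. Bertsimas, P. Jaillet, and A. Odoni. A priori optimization. *Oper. Res.*, 38:1019–1033, 1990.

[4] J. van den Brand, I. L. Gørtz, C. Pabbaraju, D. Panigrahi, C. Stein, M. Stouras, O. Svensson, and A. Vakilian. An optimal algorithm for stochastic vertex cover. arXiv:2603.27795, 2026.

[5] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

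[6] K. Censor-Hillel, A. Dudeja, and G. Giakkoupis. Distributed stochastic graph algorithms. arXiv:2605.21248, 2026.

[7] S. A. Cook. A taxonomy of problems with fast parallel algorithms. *Inform. and Control*, 64:2–22, 1985.

[8] F. Delbot and C. Laforest. A better list heuristic for vertex cover. *Inform. Process. Lett.*, 107:125–127, 2008.

[9] K. Eickmeyer and M. Grohe. Randomisation and derandomisation in descriptive complexity theory. *Log. Methods Comput. Sci.*, 7(3), 2011.

[10] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 43:268–292, 1996.

[11] R. Impagliazzo, V. Kabanets, and A. Wigderson. In search of an easy witness: exponential time vs. probabilistic polynomial time. *J. Comput. System Sci.*, 65:672–694, 2002.

[12] M. L. Littman, J. Goldsmith, and M. Mundhenk. The computational complexity of probabilistic planning. *J. Artificial Intelligence Res.*, 9:1–36, 1998.

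[13] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 8:410–421, 1979.

[14] C. Murat and V. Th. Paschos. The probabilistic minimum vertex covering problem. Cahier du LAMSADE 170, Université Paris-Dauphine, 2000.

[15] C. Murat and V. Th. Paschos. Probabilistic optimization in graph-problems. *Algorithmic Oper. Res.*, 5(1):49–64, 2010.

[16] J. von Neumann. Various techniques used in connection with random digits. *Nat. Bur. Standards Appl. Math. Ser.*, 12:36–38, 1951.

## A Proof of expressions (3), (4) and (5)

Write $\psi(t)$ for the quotient in (2). Clearly $R\le1/p$. If $p\ge P^{-0.45}$, then $\sqrt{(\ln P)/P}=o(p)$, so $\psi(\ln P)=(1-o(1))/p$. If $p<P^{-0.45}$ and $P\ge1$, then
$$\psi(1)\ge\frac{1-e^{-1}}{3P^{-0.45}}\ge\frac{P^{0.45}}5.$$
This proves (3).

For (4), write
$$\psi(t)=\frac{1-e^{-t}}{\sqrt t}\cdot\frac{\sqrt t}{p+2\sqrt{t/P}}.$$
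The second factor is increasing. The first increases on $(0,1]$, because $1+2t>e^t$ there. So values $t<1$ can be discarded. For $t\ge\ln P$ we have $\psi(t)\le\psi(\ln P)/(1-1/P)$. This proves (4).

Finally, the arithmetic-geometric mean inequality gives
$$p+2\sqrt{\frac t{p\Delta}}\ge3\left(\frac t\Delta\right)^{1/3},$$
with equality at $p=(t/\Delta)^{1/3}$. The function $(1-e^{-t})/t^{1/3}$ is maximized at the positive root $t=1.903\ldots$ of $e^t=1+3t$. The corresponding $p$ lies in $(0,1)$ for $\Delta\ge2$, which proves (5). ∎
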